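# SEMIPARAMETRIC AND BOOTSTRAP INFERENCE FOR HAWKES PROCESSES WITH UNKNOWN RESIDUAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood and bootstrap inference for Hawkes processes relies on the time-changed waiting times, or residuals, being exponential. This paper develops inference when the residuals are i.i.d. with an unknown law. The main tool is a pathwise inequality: for any non-increasing integrable kernel, the waiting times are an $\ell^1$-Lipschitz function of the residuals, with a constant that depends on the baseline alone. We show that, whatever the residual law, a stationary version exists if and only if the branching ratio is below one, and that it is then unique. When the residuals have full support, the baseline, the kernel and the residual law are jointly identified. For parametric kernels, including long-memory power laws, we derive the semiparametric efficiency bound and construct an estimator which attains it. Lastly, we prove that two bootstraps which resample the residuals without smoothing, one recursive and one with fixed histories, are valid in this model.

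## 1. Introduction

In the autoregressive conditional duration (ACD) model of Engle and Russell (1998), the dynamics can be estimated without knowing the law of the innovations. The exponential quasi-likelihood is consistent, and efficient semiparametric estimators are available (Drost and Werker, 2004). Hawkes processes have no comparable theory. Their likelihood theory, which goes back to Ogata (1978), requires the residuals to be exactly exponential.

This requirement matters in practice. Lee (2024) reports large biases of the Hawkes maximum likelihood estimator (MLE) in simulations with gamma residuals. For one day of stock market data, the estimates in Lee (2026, Table 2) imply a branching ratio of 0.32 with exponential residuals and of 0.88 with gamma residuals.

Cavaliere, Lu, Rahbek and Stærk-Østergaard (2021), henceforth CLRS, prove validity of a fixed intensity and a recursive intensity bootstrap under correct specification. They also propose to resample the estimated residuals, and justify this for the Poisson process. They conclude by conjecturing that such resampling can lead to inference which is robust to i.i.d. non-exponential residuals.

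The model behind this conjecture is a renewal process run on a Hawkes clock. Deterministic clocks were studied by Berman (1981) and Lindqvist, Elvebakk and Heggland (2003), and history-dependent ones by Pillow (2009). For the exponential kernel, Lee (2024) proposes moment estimators and residual resampling, without asymptotic theory. Lee (2026) proves Harris ergodicity for that kernel when the residuals have a positive density. Recent efficiency results for Hawkes processes (Davis and Kresin, 2026; Duverger and Rousseau, 2026) assume a correctly specified conditional intensity, and hence exponential residuals.

The obstacle is that the standard tools do not apply. The cluster representation (Hawkes and Oakes, 1974) is lost. The Poisson embedding of Brémaud and Massoulié (1996) needs a conditional intensity, and a process driven by resampled residuals has none. With a power law kernel there is no finite-dimensional Markov state either. We make four contributions.

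The first is a stability theory for arbitrary residuals (Theorem 1). It covers all non-increasing integrable kernels, and the residuals may be discrete or serially dependent.

The second is identification (Theorem 2). Self-excitation and non-exponential residuals can both produce clustering. We show that they can be told apart with no parametric restriction on either.

The third is efficient estimation (Theorems 3 and 4). We give a $T^{1/2}$-consistent estimator which does not require a residual density. We then derive the efficiency bound, and show that a one-step update attains it for every positive density with finite variance and finite Fisher information.

The fourth is bootstrap validity (Theorem 5). Once the MLE is replaced by either estimator, the non-parametric recursive scheme of CLRS is valid for unknown residual law, which confirms their conjecture for Hawkes processes. A non-recursive scheme, which they mention for ACD models as unexplored, is valid too.

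Several ideas are borrowed. Robert and Vignoud (2022) use a monotone coupling of the time-change recursion with exponential residuals. That order preservation and a conservation law imply $L^1$ contraction is due to Crandall and Tartar (1980), and the backward construction is that of Loynes (1962). For the exponential kernel the conservation law appears in Lee (2026). The first estimator follows Bierens (1982) and Domínguez and Lobato (2004), and the update follows Bickel (1982) and Drost, Klaassen and Werker (1997). The score has the form found in accelerated failure time models with time-dependent covariates (Robins and Tsiatis, 1992). Wasserstein distances were used for the bootstrap by Bickel and Freedman (1981).

### Structure of the paper

Section 2 presents the model, the estimators and their asymptotic theory. Section 3 defines the bootstraps and Section 4 establishes their validity. Section 5 compares the results with those for ACD models and for the MLE, and Section 6 concludes. Proofs are in the Appendix.

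### Notation

Transposition is written $\top$, and a prime is a derivative with respect to the log-residual $y$. The Wasserstein distance is $W_1(F,F^\dagger)=\int|F-F^\dagger|\,du$. Constants $C$ and $p$ may change between lines. The bootstrap probability is $P^*$, and limits are taken as $T\to\infty$.

## 2. Semiparametric analysis of the point process

### 2.1 The model

Let $\mu>0$, and let the kernel $\gamma\ge0$ be non-increasing and integrable on $(0,\infty)$, with $\gamma(\infty)=0$. Put $\Gamma(x)=\int_0^x\gamma$, and let $a=\Gamma(\infty)$ be the branching ratio.

A *history* is a sequence $z=(z_k)_{k\ge0}$ with $0=z_0\le z_1\le\dots\le\infty$, which lists the ages of past events. Define
$$
\lambda(x;z)=\mu+\sum_{k\ge0}\gamma(z_k+x),\qquad \Lambda(x;z)=\int_0^x\lambda(s;z)\,ds. \tag{2.1}
$$
Given event times $t_i$, let $w_i=t_i-t_{i-1}$ and $Z_i=(t_{i-1}-t_{i-1-k})_{k\ge0}$. The model is
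$$
\Lambda(w_i;Z_i)=v_i, \tag{2.2}
$$
where the residuals $v_i$ are strictly positive. The process is *started at rest* if there is an event at $t_0=0$ and none before, so that $Z_1=(0,\infty,\infty,\dots)$.

With i.i.d. unit exponential residuals, (2.2) is the Hawkes process. Our interest is in i.i.d. residuals with unknown law $F$, normalized to have mean one.

### 2.2 Stability and identification

A *stationary solution* is a sequence $(w_i)_{i\in\mathbb Z}$ in $(0,\infty)$ which is jointly stationary with $(v_i)_{i\in\mathbb Z}$ and satisfies (2.2) for all $i$.

**Theorem 1.** *(i) Consider two processes started at rest, generated by $(\mu,\gamma,(v_i))$ and $(\mu^\dagger,\gamma^\dagger,(v_i^\dagger))$. For all positive residual sequences and all $n$,*
$$
(\mu\wedge\mu^\dagger)\sum_{i\le n}|w_i-w_i^\dagger|\le\sum_{i\le n}|v_i-v_i^\dagger|+n\|\gamma-\gamma^\dagger\|_{L^1}+|\mu-\mu^\dagger|\,(t_n\vee t_n^\dagger). \tag{2.3}
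$$

*(ii) Let $(v_i)$ be stationary and ergodic with mean one. A stationary solution exists if and only if $a<1$. It is then a.s. unique, $w_i$ is a measurable function of $(v_i,v_{i-1},\dots)$, and $Ew_i=(1-a)/\mu$. The process started at rest with the same residuals satisfies $E|w_i^{\rm rest}-w_i|\to0$ as $i\to\infty$.*

The constant in (2.3) involves neither the branching ratio nor the tail of the kernel. Laws which are close in $W_1$ therefore generate close processes, even if one law is discrete and the other continuous.

**Assumption 1.** $F$ is a law on $(0,\infty)$ with mean one and finite variance $\sigma^2$, and it charges every open subinterval of $(0,\infty)$.

**Theorem 2.** *Among triples $(\mu,\gamma,F)$ with $\gamma$ continuous on $[0,\infty)$, $a<1$ and $F$ satisfying Assumption 1, the law of the stationary waiting times determines $(\mu,\gamma,F)$.*

The case $\gamma\equiv0$ is included. Hence no self-exciting member of this class is a renewal process.

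### 2.3 Estimation

Let $(\mu,\gamma)=(\mu_\theta,\gamma_\theta)$. The process is started at rest and observed on $[0,T]$, where it has $n=n_T$ events after $t_0$.

**Assumption 2.**

(a) $\Theta\subset\mathbb R^d$ is compact and convex, the true value $\theta_0$ is interior, and $a_{\theta_0}<1$.

(b) $\mu_\theta$ and $\gamma_\theta(x)$ are positive and $C^4$ on $\Theta\times[0,\infty)$, and $\gamma_\theta$ is non-increasing. For some $\kappa\in(0,1)$,
$$|\partial_x^j\partial_\theta^l\gamma_\theta(x)|\le C(1+x)^{-1-\kappa-j},\qquad j+l\le4.$$

(c) The map $\theta\mapsto(\mu_\theta,\gamma_\theta)$ is injective, and so is its derivative at $\theta_0$.

The assumption covers $\alpha e^{-\beta x}$ and $\alpha(x+\beta)^{-\delta}$ with $\alpha,\beta>0$ and any $\delta>1$. Write $\nu=\mu_{\theta_0}/(1-a_{\theta_0})$ for the event rate, $v_i(\theta)=\Lambda_\theta(w_i;Z_i)$ and $y_i(\theta)=\log v_i(\theta)$.

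The first estimator uses only the restriction $E(v_i-1\mid Z_i)=0$:
$$
\tilde\theta_T\in\arg\min_{\theta\in\Theta}\sum_{i,j\le n}(v_i(\theta)-1)(v_j(\theta)-1)\,\omega(Z_i,Z_j),\qquad \omega(z,z^\dagger)=\exp\Big(\sum_{k\ge1}2^{-k}e^{-z_k-z_k^\dagger}\Big). \tag{2.4}
$$

For efficiency we add the following condition. It holds for the gamma, Weibull, Burr and log-normal laws.

**Assumption 3.** The law $G$ of $\log v_i$ has a positive, absolutely continuous density $g$, and $\psi=g'/g\in L^2(G)$.

Let $b_\theta(y,z)$ be $\partial_\theta\log\Lambda_\theta(x;z)$, evaluated at the $x$ for which $\Lambda_\theta(x;z)=e^y$. If $F$ were known, the score of one waiting time would be
$$
q(y,z)=\psi(y)b_{\theta_0}(y,z)+b_{\theta_0}'(y,z). \tag{2.5}
$$
Let $Z$ be the stationary history under $(\theta_0,F)$, and let $v=e^y\sim F$ be independent of $Z$. Put $q^\circ(y,z)=q(y,z)-\int q(y,z^\dagger)\,P(Z\in dz^\dagger)$, and define
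$$
\ell(y,z)=q^\circ(y,z)-c\,(e^y-1),\qquad c=\sigma^{-2}E[v\,b_{\theta_0}(y,Z)],\qquad \mathcal I=E\,\ell\ell^\top. \tag{2.6}
$$

To estimate $\ell$, take $\epsilon=\epsilon_T\to0$ with $\epsilon_T\log T\to\infty$. Let $\pi_T$ be the $\mathcal N(0,\epsilon^6)$ density. Let $\chi$ be smooth and $[0,1]$-valued, supported in $[-1,1]$, and equal to one near zero. With $\tilde y_i=y_i(\tilde\theta_T)$ and $\tilde v_i=e^{\tilde y_i}$, set
$$
\hat g(y)=\frac1n\sum_i\pi_T(y-\tilde y_i),\qquad \hat\psi(y)=\chi(\epsilon y)\frac{\hat g'(y)}{\hat g(y)+\epsilon},\qquad \hat q_\theta=\hat\psi\, b_\theta+b_\theta', \tag{2.7}
$$
$$
\hat\ell_i=\hat q_{\tilde\theta_T}(\tilde y_i,Z_i)-\frac1n\sum_j\hat q_{\tilde\theta_T}(\tilde y_i,Z_j)-\hat c\,(\tilde v_i-1),\qquad \hat c=\frac{\sum_i\partial_\theta v_i(\tilde\theta_T)}{\sum_i(\tilde v_i-1)^2}. \tag{2.8}
$$
The second estimator is
$$
\hat\theta_T=\tilde\theta_T+\Big(\sum_i\hat\ell_i\hat\ell_i^\top\Big)^{-1}\sum_i\hat\ell_i. \tag{2.9}
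$$
If (2.9) is undefined or lies outside $\Theta$, we set $\hat\theta_T=\tilde\theta_T$.

### 2.4 Asymptotic theory

We let the data come from $(\theta_T,F_T)$, where $F_T$ is any law on $(0,\infty)$ with mean one, possibly discrete, and
$$
\theta_T\to\theta_0,\qquad W_1(F_T,F)=O(T^{-1/4}),\qquad \int u^2dF_T\to\int u^2dF. \tag{2.10}
$$

**Theorem 3.** *Let Assumptions 1 and 2 and condition (2.10) hold.*

*(i) $T^{1/2}(\tilde\theta_T-\theta_T)\to_d\mathcal N(0,\Sigma)$, with $\Sigma>0$ given in (C.1).*

*(ii) If Assumption 3 also holds, then $\mathcal I>0$, $n^{-1}\sum_i\hat\ell_i\hat\ell_i^\top\to_p\mathcal I$, and*
$$T^{1/2}(\hat\theta_T-\theta_T)\to_d\mathcal N\big(0,(\nu\mathcal I)^{-1}\big).$$

For the lower bound, consider $h\in\mathbb R^d$ and bounded $\phi$ with $\int\phi\,dG=\int e^y\phi\,dG=0$. With $G_T$ the law of the log-residuals, put
$$
\theta_T=\theta_0+T^{-1/2}h,\qquad dG_T=(1+T^{-1/2}\phi)\,dG. \tag{2.11}
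$$
An estimator is *regular* if $T^{1/2}$ times its error has the same limit law under all these sequences.

**Theorem 4.** *Under Assumptions 1–3, the limit law of any regular estimator is the convolution of $\mathcal N(0,(\nu\mathcal I)^{-1})$ with another probability law. The estimator $\hat\theta_T$ is regular and attains the bound.*

## 3. The bootstrap

Choose a bootstrap true value $\theta_T^*\in\Theta$, for example $\tilde\theta_T$ or $\hat\theta_T$. Let $\bar v_T$ be the average of the $v_i(\theta_T^*)$, and let $F_T^*$ be the empirical law of $v_i(\theta_T^*)/\bar v_T$, $i\le n_T$.

### 3.1 Recursive bootstrap

**Algorithm 1.**

(i) Draw $v_1^*,v_2^*,\dots$ independently from $F_T^*$.

(ii) Starting at rest, solve $\Lambda_{\theta_T^*}(w_i^*;Z_i^*)=v_i^*$ recursively, and keep the events in $[0,T]$.

(iii) Compute $\tilde\theta_T^*$ and $\hat\theta_T^*$ from the pairs $(w_i^*,Z_i^*)$ by (2.4) and (2.7)–(2.9).

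### 3.2 Fixed history bootstrap

**Algorithm 2.**

(i) As in Algorithm 1.

(ii) For $i\le n_T$, solve $\Lambda_{\theta_T^*}(w_i^*;Z_i)=v_i^*$, where $Z_i$ is the observed history.

(iii) Compute $\tilde\theta_T^*$ and $\hat\theta_T^*$ from the pairs $(w_i^*,Z_i)$.

**Remark 3.1.** (i) Steps (i) and (ii) of Algorithm 1 are the non-parametric recursive scheme of CLRS. Only the estimator differs.

(ii) Algorithm 2 needs no recursion. It is the Hawkes analogue of the fixed conditional duration scheme in Section 6 of CLRS. It differs from their fixed intensity bootstrap, for which we make no claim. □

## 4. Validity of bootstrap inference

**Theorem 5.** *Let the data come from $(\theta_0,F)$, let Assumptions 1 and 2 hold, and let $\theta_T^*-\theta_0=O_p(T^{-1/2})$. For both algorithms,*
$$
\sup_{x\in\mathbb R^d}\Big|P^*\big(T^{1/2}(\tilde\theta_T^*-\theta_T^*)\le x\big)-P\big(T^{1/2}(\tilde\theta_T-\theta_0)\le x\big)\Big|\to_p0.
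$$
*If Assumption 3 also holds, the same is true with $(\hat\theta_T^*,\hat\theta_T)$ in place of $(\tilde\theta_T^*,\tilde\theta_T)$.*

By the delta method, bootstrap intervals for the branching ratio therefore have correct asymptotic coverage whenever $\partial_\theta a_{\theta_0}\neq0$, without knowledge of $F$.

## 5. Relation with ACD models and with the MLE

In the ACD model $b_\theta$ does not depend on $y$. Then (2.6) reduces to the efficient score of Drost and Werker (2004), and the exponential quasi-score is a multiple of $v_i-1$. In a Hawkes process the rate decays between events, so the exponential score depends on more than the mean of $F$. The next result measures the consequence. Let $\bar\xi(u)$ be the expectation of $\partial_\theta\log\lambda_{\theta_0}(x;Z)$ at $x=\Lambda_{\theta_0}^{-1}(u;Z)$.

**Proposition 1.** *Let Assumption 2 hold, let $F$ be unit exponential, and let $\mathcal I_P=Eqq^\top$ be the parametric information per event. Then*
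$$\mathcal I_P-\mathcal I=\operatorname{Var}\bar\xi(v).$$
*Suppose that $\mu$ is a coordinate of $\theta$ which does not enter $\gamma_\theta$, and that $\gamma_{\theta_0}$ is strictly decreasing. Then this matrix is non-zero. Moreover, any estimator with the expansion of the MLE, $\theta_0+(n\mathcal I_P)^{-1}\sum_iq(y_i,Z_i)+o_p(T^{-1/2})$, has a bias of order $T^{-1/2}$ under some sequence (2.11) with $h=0$.*

Robustness to the residual law thus has a price, and $\hat\theta_T$ pays the smallest one possible among regular estimators.

## 6. Conclusions

The Hawkes model with unspecified residual law is stable under the usual condition and is identified. It admits efficient estimation and valid residual bootstraps. The results are first order, and we have not examined finite sample performance. They concern univariate processes with non-increasing kernels, since monotonicity is used in the proof of (2.3). Delayed excitation and multivariate processes remain open.

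# Appendix

## A. Proofs for stability and identification

### A.1 Auxiliary results

Put $\|z\|=\sup_k(k+1)/(1+z_k)\ge1$ and $\mathcal Z_r=\{z:\|z\|\le r\}$. The set $\mathcal Z_r$ is compact in the product topology of $[0,\infty]^{\mathbb N}$. The count $N_z(L)=\#\{k:z_k\le L\}$ is at most $\|z\|(1+L)$. For non-increasing integrable $f\ge0$, integration over level sets gives
$$
\sum_kf(z_k)\le\|z\|\Big(f(0)+\int_0^\infty f\Big). \tag{A.1}
$$
The series converges uniformly on $\mathcal Z_r$, because there $z_k\ge(k+1)/r-1$. Taking $f=\Gamma(\cdot+x)-\Gamma$ shows that $\Lambda$ is continuous on $[0,\infty)\times\mathcal Z_r$. So is its inverse in $x$.

**Lemma A.1.** *If $\mu^\dagger\le\mu$, $\gamma^\dagger\le\gamma$, $Z_1^\dagger\ge Z_1$ and $v_i^\dagger\ge v_i$ for all $i\ge1$, then $w_i^\dagger\ge w_i$ for all $i\ge1$.*

*Proof.* If $Z_i^\dagger\ge Z_i$, then $\Lambda^\dagger(\cdot;Z_i^\dagger)\le\Lambda(\cdot;Z_i)$, as the kernels are non-increasing. Hence $w_i^\dagger\ge w_i$ and $Z_{i+1}^\dagger\ge Z_{i+1}$. ∎

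**Lemma A.2.** *Let $a<a_1<1$. Choose $L_0\ge1$ with $L_0^{-1}\int_0^{L_0}(a-\Gamma)\le(a_1-a)/2$. Put $D_i=\sup_{k\ge0}(a_1k-v_{i-1}-\dots-v_{i-k})$, over the available indices. The process started at rest satisfies*
$$\|Z_i\|\le\frac{2L_0(1+\mu)}{a_1-a}(1+D_i).$$
*For i.i.d. residuals with mean one and $Ev_i^2\le m_2$, we have $P(D_i>x)\le e^{-sx}$ with $s=2(1-a_1)/m_2$.*

*Proof.* Write $z=Z_i$ and $M=\sup_{L\ge L_0}N_z(L)/L$, which is finite. Fix $L\ge L_0$. The interval $[t_{i-1}-L,t_{i-1}]$ contains the last $N_z(L)-1$ waiting times. The sum of their residuals is at most the integral of the rate over the interval, so
$$
a_1(N_z(L)-1)-D_i\le\mu L+\sum_kf_L(z_k).
$$
Here $f_L(x)=a$ for $x\le L$, and $f_L(x)=\Gamma(x)-\Gamma(x-L)$ for $x>L$. The function $f_L$ is non-increasing and its non-empty level sets contain $[0,L]$. Therefore
$$
\sum_kf_L(z_k)\le M\int f_L=M\Big(aL+\int_0^L(a-\Gamma)\Big)\le ML\,\frac{a+a_1}2.
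$$
Dividing by $L$ and taking the supremum gives $M(a_1-a)/2\le1+\mu+D_i$. The first claim follows from $\|z\|\le L_0M$.

For the second, $Ee^{-sv_i}\le1-s+s^2m_2/2\le e^{-sa_1}$. Apply the maximal inequality for positive supermartingales. ∎

### A.2 Proof of Theorem 1

(i) Summing (2.2) for a process started at rest gives the conservation law
$$
\sum_{i\le n}v_i=\mu t_n+\sum_{j=0}^{n-1}\Gamma(t_n-t_j). \tag{A.2}
$$
Let $\bar w_i$ be generated by $\bar\mu=\mu\wedge\mu^\dagger$, $\bar\gamma=\gamma\wedge\gamma^\dagger$ and $\bar v_i=v_i\vee v_i^\dagger$. By Lemma A.1, $\bar w_i\ge w_i\vee w_i^\dagger$. In particular,
$$\bar\Gamma(\bar t_n-\bar t_j)\ge\Gamma(t_n-t_j)-\|\gamma-\bar\gamma\|_{L^1}.$$
Subtracting the two versions of (A.2),
$$
\bar\mu\sum_{i\le n}(\bar w_i-w_i)\le\sum_{i\le n}(\bar v_i-v_i)+n\|\gamma-\bar\gamma\|_{L^1}+(\mu-\bar\mu)t_n.
$$
Add the same bound for the daggered process, and use $|w_i-w_i^\dagger|\le(\bar w_i-w_i)+(\bar w_i-w_i^\dagger)$.

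(ii) Consider any stationary solution. Its ages $Z_{1,k}$ tend to infinity a.s., being sums of a stationary positive sequence. Also $Z_{1,k}+w_1=Z_{2,k+1}$ has the law of $Z_{1,k+1}$. Taking expectations in (2.2), the series telescopes:
$$
1=\mu Ew_1+\sum_{k\ge0}\big\{E\Gamma(Z_{1,k+1})-E\Gamma(Z_{1,k})\big\}=\mu Ew_1+a. \tag{A.3}
$$
Hence $a<1$ is necessary.

Let $a<1$, and let $w_i^{(l)}$, $i>-l$, be the process started at rest from the event with index $-l$. By Lemma A.1, $w_i^{(l)}$ decreases in $l$ to a limit $w_i\le v_i/\mu$. By the ergodic theorem $D_i<\infty$ a.s. By Lemma A.2 the histories $Z_i^{(l)}$ then lie in one set $\mathcal Z_r$, with $r$ random but free of $l$. Continuity of $\Lambda$ shows that the limit solves (2.2), and so $w_i>0$. It is a fixed measurable function of $(v_i,v_{i-1},\dots)$, hence stationary and ergodic.

Any other stationary solution lies below every $w_i^{(l)}$ by Lemma A.1, and hence below $w_i$. By (A.3) it has the same mean, so it equals $w_i$ a.s. Finally, $E|w_i^{(0)}-w_i|=E(w_0^{(i)}-w_0)\to0$ by dominated convergence. ∎

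The construction shows that the bound of Lemma A.2 also holds for the stationary history. With i.i.d. residuals of finite variance, $\|Z\|$ therefore has all moments.

### A.3 Proof of Theorem 2

**Lemma A.3.** *Let $(\mu,\gamma,F)$ be as in Theorem 2. Let $\eta_0\in\mathbb R$, and let $\eta$ be continuous and dominated by a bounded, non-increasing, integrable function. Put*
$$
R(z)=E\int_0^{\Lambda^{-1}(v;z)}\Big(\eta_0+\sum_k\eta(z_k+x)\Big)dx,\qquad v\sim F.
$$
*If $R(Z)=0$ a.s., then $\eta(s)=0$ wherever $\gamma(s)>0$. If moreover $\eta\equiv0$, then $\eta_0=0$.*

*Proof.* By (A.1) and dominated convergence, $R$ is continuous on each $\mathcal Z_r$. Fix $k\ge1$, and fix $s$ with $\gamma(s)>0$.

Given $Z_1=z$, the vector $(w_1,\dots,w_{k+1})$ is the image of $(v_1,\dots,v_{k+1})$ under a homeomorphism of $(0,\infty)^{k+1}$. It thus has full support. The resulting history $Z_{k+2}$ lies in $\mathcal Z_{\|z\|+k+1}$, and $R(Z_{k+2})=0$ a.s. For a typical $z$, continuity then gives $R(Z_{k+2})=0$ for all values of $(w_1,\dots,w_{k+1})$.

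Let $w_1\to\infty$, $w_2,\dots,w_k\to0$ and $w_{k+1}\to s$. Then $R$ vanishes at $z^{(k)}=(0,s,\dots,s,\infty,\dots)$, which has $k$ copies of $s$. Substituting $u=\Lambda(x;z^{(k)})$,
$$
0=\int_0^\infty\frac{\eta_0+\eta(x)+k\eta(s+x)}{\mu+\gamma(x)+k\gamma(s+x)}\,(1-F(u))\,du,\qquad x=\Lambda^{-1}(u;z^{(k)}).
$$
Choose $\delta>0$ with $\gamma(s+\delta)>0$, and put $c_0=\delta\gamma(s+\delta)$. For $u\le c_0k$ we have $x\le\delta u/(c_0k)\le\delta$. On this range the ratio is uniformly bounded, and it tends to $\eta(s)/\gamma(s)$ for each $u$ as $k\to\infty$. For $u>c_0k$ the ratio is at most $Ck$ in absolute value, and $k\int_{c_0k}^\infty(1-F)\to0$ since $Ev^2<\infty$. As $\int(1-F)=1$, the limit is $\eta(s)/\gamma(s)=0$.

If $\eta\equiv0$, then $R(z)=\eta_0E\Lambda^{-1}(v;z)$, which gives the last claim. ∎

Suppose that two triples give the same law. By Theorem 1(ii), the residual $v_1$ is independent of $Z_1$ in each model. Hence
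$$E[\Lambda(w_1;Z_1)\mid Z_1]=1=E[\Lambda^\dagger(w_1;Z_1)\mid Z_1].$$
Lemma A.3 with $(\eta_0,\eta)=(\mu^\dagger-\mu,\gamma^\dagger-\gamma)$ gives $\gamma^\dagger=\gamma$ on $\{\gamma>0\}$. By symmetry the same holds on $\{\gamma^\dagger>0\}$. So $\gamma=\gamma^\dagger$, and then $\mu=\mu^\dagger$. Finally, $F$ and $F^\dagger$ are both the law of $\Lambda(w_1;Z_1)$. ∎

Under Assumptions 1 and 2, apply Lemma A.3 to differences and to derivatives of $(\mu_\theta,\gamma_\theta)$. For the stationary process this gives
$$
E[v_1(\theta)-1\mid Z_1]=0\ \text{a.s.}\Rightarrow\theta=\theta_0,\qquad E[h^\top\partial_\theta v_1(\theta_0)\mid Z_1]=0\ \text{a.s.}\Rightarrow h=0. \tag{A.4}
$$

## B. Auxiliary asymptotic results

### B.1 Derivatives

Call a function $K_\vartheta(y,z)$, with $\vartheta$ in a compact set, *tame* if $|K|\le C\|z\|^p$ and $K$ is jointly continuous when $z$ is restricted to any $\mathcal Z_r$.

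**Lemma B.1.** *The function $b_\theta$ and its derivatives in $(y,\theta)$ up to order three are tame. Moreover, $|b_\theta'|+|b_\theta''|\le C\|z\|^pe^{-\kappa|y|}$.*

*Proof.* Write $x=e^s$ and
$$Y_\theta(s,z)=\log\Lambda_\theta(x;z)=s+\log\rho,\qquad \rho=\int_0^1\lambda_\theta(tx;z)\,dt.$$
By (A.1), both $\lambda_\theta$ and $\rho$ lie in $[1/C,C\|z\|]$, and their $\theta$-derivatives are at most $C\|z\|$. For $j\ge1$ and $j+l\le4$,
$$
x^j\sum_k|\partial_x^j\partial_\theta^l\gamma_\theta(z_k+x)|\le C\|z\|x^j(1+x)^{-\kappa-j}\le C\|z\|\min(x,x^{-\kappa}).
$$
Since $\kappa<1$, this bound survives averaging over $t$. So the derivatives of $\log\rho$ in $(s,\theta)$ of orders one to four are at most $C\|z\|^p$. Those involving $s$ carry the additional factor $e^{-\kappa|s|}$.

Also $\partial_sY_\theta=\lambda_\theta/\rho\ge1/(C\|z\|)$ and $|Y_\theta-s|\le\log(C\|z\|)$. Now $b_\theta$ is $\partial_\theta\log\rho$ composed with the inverse of $s\mapsto Y_\theta$, and the chain rule gives the bounds. Continuity follows from the uniform convergence of the series on $\mathcal Z_r$. ∎

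### B.2 Regular arrays

One argument will cover the original sample and both bootstraps. Let $(\theta_T,F_T)$ satisfy (2.10), and put $m=\lfloor\nu T\rfloor$. A *regular array* consists of pairs $(w_i,Z_i)$ and a sample size $n$, all depending on $T$, with the following properties.

- **(R1)** There are i.i.d. uniform variables $U_i$ such that $Z_i$ is a function of $U_1,\dots,U_{i-1}$ and $\Lambda_{\theta_T}(w_i;Z_i)=v_i:=F_T^{-1}(U_i)$.
- **(R2)** $n/T\to_p\nu$, and $T^{-1}\sum_{i\le2m}E\|Z_i\|^p=O(1)$ for every $p$.
- **(R3)** The empirical law of $Z_1,\dots,Z_m$ converges weakly, in probability, to the law of $Z$.

**Lemma B.2.** *The process started at rest under $(\theta_T,F_T)$, with $n=n_T$, is a regular array.*

*Proof.* Let $w_i^0$ be the stationary solution for $\theta_0$ and the residuals $v_i^0=F^{-1}(U_i)$, $i\in\mathbb Z$. Then $E|v_i-v_i^0|=W_1(F_T,F)$. By (2.3), the bound $w_i\le v_i/\mu_{\theta_T}$ and Theorem 1(ii),
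$$T^{-1}\sum_{i\le2m}E|w_i-w_i^0|\to0.$$
The ergodic theorem now gives $t_{\lfloor xT\rfloor}/T\to_px/\nu$ for $x<2\nu$, and so $n_T/T\to_p\nu$. It also gives convergence of the averages of Lipschitz functions of finitely many $e^{-z_k}$, which is (R3). The moment bound follows from Lemma A.2, whose constants can be chosen uniformly for large $T$. ∎

From now on we work with a regular array. We truncate $n$ to $[m/2,2m]$, which has no effect with probability tending to one. Let $y_i=\log v_i$, with law $G_T$, and let $y_i^0=\log F^{-1}(U_i)$.

For non-random functions, write $\phi_T\Rightarrow_s\phi$ if $\phi_T(y_1)\to\phi(y_1^0)$ in $L^s$. By (2.10), $e^y\Rightarrow_2e^y$. For any function $K(y,z)$, random or not, define
$$
\bar K(y)=\frac1n\sum_{j\le n}K(y,Z_j),\qquad \mathcal M[K]=\sum_{i\le n}\Big\{K(y_i,Z_i)-\int K(y,Z_i)\,dG_T(y)\Big\}.
$$
For non-random $K$, put $K^{\rm av}(y)=EK(y,Z)$ and $K^\circ=K-K^{\rm av}$. Doob's inequality gives
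$$
E|\mathcal M[K]|^2\le4\sum_{i\le2m}E|K(y_i,Z_i)|^2. \tag{B.1}
$$

**Lemma B.3.** *Let $K_\vartheta$ be tame. In (b)–(d), $K=K_{\vartheta_T}$ for a non-random sequence $\vartheta_T\to\vartheta_0$.*

*(a) If $\phi_T\Rightarrow_1\phi$, then $n^{-1}\sum_i\phi_T(y_i)K_\vartheta(y_i,Z_i)\to_pE\phi(y)K_\vartheta(y,Z)$, uniformly in $\vartheta$.*

*(b) If $\phi_T\Rightarrow_2\phi$, then*
$$\mathcal M[\phi_TK]=\sum_{i\le m}\Xi(y_i^0,Z_i)+o_p(T^{1/2}),\qquad \Xi=\phi K_{\vartheta_0}-\int\phi K_{\vartheta_0}\,dG.$$
*Such sums, divided by $T^{1/2}$, are jointly asymptotically centred normal with covariance $\nu E\,\Xi\Xi^\top$.*

*(c) If $\phi_T\Rightarrow_2\phi$, then $n^{-1}\sum_i\phi_T(y_i)^2|\bar K(y_i)-K^{\rm av}(y_i)|^2\to_p0$.*

*(d) Uniformly over $C^1$ functions $f$ supported in $[-1/\epsilon,1/\epsilon]$, and hence also for random ones,*
$$|\mathcal M[fK]|\le\|f'\|_\infty O_p(T^{1/2}/\epsilon),\qquad \int_0^1\big|f(\log F_T^{-1}(t))-f(\log F^{-1}(t))\big|\,dt\le e^{1/\epsilon}\|f'\|_\infty W_1(F_T,F).$$

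*(e) If $\check\theta-\theta_T=O_p(T^{-1/2})$, the empirical law $\check F$ of the $v_i(\check\theta)$ satisfies $W_1(\check F,F_T)=O_p(T^{-1/2}\log T)$. Its second moment converges in probability to that of $F$.*

*Proof.* The variable $U_i$ is independent of $Z_i$, so mixed moments factorize. By (R2), terms with $\|Z_i\|>r$ contribute $O(1/r)$ to the averages below. On $\mathcal Z_r$ we use uniform continuity and dominated convergence. If $\phi_T\Rightarrow_s\phi$, this gives
$$
T^{-1}\sum_{i\le2m}E\sup_{|\vartheta-\vartheta^\dagger|\le\delta}\big|\phi_T(y_i)K_\vartheta(y_i,Z_i)-\phi(y_i^0)K_{\vartheta^\dagger}(y_i^0,Z_i)\big|^s\to0 \tag{B.2}
$$
as $T\to\infty$ and then $\delta\to0$. Also, by the Cauchy–Schwarz inequality, for small $\delta$ and large $T$,
$$
T^{-1}\sum_{|i-m|\le\delta T}E\|Z_i\|^p\le C\delta^{1/2}. \tag{B.3}
$$

(a) By (B.2) and (B.3), it suffices to treat $m^{-1}\sum_{i\le m}\phi(y_i^0)K_\vartheta(y_i^0,Z_i)$ for one $\vartheta$. By truncation we may take $\phi$ bounded. The martingale part is then $O_p(T^{-1/2})$. The compensator is the average of a tame function of $Z_i$. On $\mathcal Z_r$ this function agrees with a continuous function bounded by $Cr^p$, by Tietze's theorem. Apply (R3) and let $r\to\infty$.

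(b) The expansion follows from Doob's inequality with (B.2) and (B.3). The conditional variances, divided by $T$, converge to $\nu E\,\Xi\Xi^\top$ by (a). The Lindeberg condition holds because $|\Xi|\le C\|z\|^p(1+|\phi(y)|)$. These two facts are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

(c) Treating $y$ as a parameter in (a), $\bar K-K^{\rm av}\to_p0$ uniformly on compact sets. Its supremum over $\mathbb R$ is $O_p(1)$. Moreover, $E\phi_T(y_1)^2\mathbb I(|y_1|>L)$ is small for large $L$ and $T$, by uniform integrability.

(d) Write $f(y)=\int_{-1/\epsilon}^{1/\epsilon}f'(t)\mathbb I(y>t)\,dt$, and apply (B.1) to $\mathbb I(y>t)K$ for each $t$. For the second bound, $u\mapsto f(\log u)$ has Lipschitz constant at most $e^{1/\epsilon}\|f'\|_\infty$.

(e) The first two derivatives of $v_i(\theta)$ are at most $C\|Z_i\|w_i\le C\|Z_i\|v_i$. Hence $n^{-1}\sum_i(v_i(\check\theta)-v_i)^2=O_p(T^{-1})$, and it suffices to treat the empirical law $\mathbb F_n$ of the $v_i$. Its second moment converges by (a). By (B.1),
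$$E|\mathbb F_n(u)-F_T(u)|\le C\min\big\{T^{-1/2}(1-F_T(u))^{1/2},\,1-F_T(u)\big\}.$$
Use $1-F_T(u)\le\min(1,C/u^2)$ and integrate, splitting the range at $u=T^{1/2}$. ∎

## C. Proofs of Theorems 3 and 5

We prove the conclusions of Theorem 3 for every regular array. Theorem 3 itself then follows from Lemma B.2.

### C.1 The first estimator

Expanding the exponential in (2.4) gives $\omega(z,z^\dagger)=\zeta(z)^\top\zeta(z^\dagger)$. Here $\zeta(z)\in\ell^2$ has coordinates $c_{\mathbf j}^{1/2}\prod_{k\ge1}e^{-j_kz_k}$, indexed by finitely supported multi-indices $\mathbf j$, with $c_{\mathbf j}>0$ and $\sum c_{\mathbf j}=e$. Thus $\tilde\theta_T$ minimizes $|A_n(\theta)|^2$, where
$$A_n(\theta)=n^{-1}\sum_i\zeta(Z_i)(v_i(\theta)-1).$$

Both $v_i(\theta)$ and $\partial_\theta v_i(\theta)$ equal $v_i$ times a tame function with parameter $(\theta,\theta_T)$. Apply Lemma B.3(a) to each coordinate and use the summability of $c_{\mathbf j}$. It follows that $A_n$ and its derivative converge uniformly in probability to the continuous function $A(\theta)=E\zeta(Z_1)(v_1(\theta)-1)$ and its derivative. The expectation is taken under the stationary law.

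By the Stone–Weierstrass theorem, the coordinates of $\zeta$ span a dense subspace of the continuous functions of $z$. So (A.4) shows that $A$ vanishes only at $\theta_0$, and that $J=\partial_\theta A(\theta_0):\mathbb R^d\to\ell^2$ is injective. In particular $\tilde\theta_T\to_p\theta_0$.

By (B.1), $|A_n(\theta_T)|=O_p(T^{-1/2})$. Expanding $A_n(\tilde\theta_T)$ about $\theta_T$ in the first order condition gives
$$\tilde\theta_T-\theta_T=-(J^\top J)^{-1}J^\top A_n(\theta_T)+o_p(T^{-1/2}).$$
Lemma B.3(b) yields asymptotic normality, with
$$
\Sigma=\nu^{-1}\sigma^2(J^\top J)^{-1}E\big[J^\top\zeta(Z)\zeta(Z)^\top J\big](J^\top J)^{-1}. \tag{C.1}
$$
If $h^\top J^\top\zeta(Z)=0$ a.s., then $h^\top J^\top J=0$ by the definition of $J$. Hence $\Sigma>0$.

### C.2 The information and the estimated score

Let Assumption 3 hold, and write $b=b_{\theta_0}$ in this paragraph. Since $qg=(gb)'$, integration by parts gives
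$$
\int q(y,z)\,dG=0,\qquad \int(e^y-1)q(y,z)\,dG=-\int e^yb(y,z)\,dG. \tag{C.2}
$$
The boundary terms vanish because $g$, $e^yg$ and their derivatives are integrable. It follows that $E[\ell\mid Z]=0$ and $E[\ell\,(v-1)\mid Z]=-E[v\,b\mid Z]$. As $v\,b$ is the $\theta$-derivative of the residual, (A.4) gives $\mathcal I>0$. Since $E[q^\circ\mid y]=0$, we also have
$$
\mathcal I=Eq^\circ q^{\circ\top}+\sigma^2cc^\top. \tag{C.3}
$$

Put $g_T=g*\pi_T$ and $\psi_T(y)=\chi(\epsilon y)g_T'(y)/(g_T(y)+\epsilon)$. Note that $e^{1/\epsilon}$ and all powers of $1/\epsilon$ are $T^{o(1)}$.

**Lemma C.1.** *The functions $\hat\psi$, $\psi_T$ and their first two derivatives are bounded by a non-random $T^{o(1)}$. Moreover,*
$$\|\hat\psi-\psi_T\|_\infty+\|\hat\psi'-\psi_T'\|_\infty=O_p(T^{-1/5}),$$
*$\psi_T\to\psi$ in $L^2(G)$, and $\psi_T\Rightarrow_2\psi$.*

*Proof.* The first claim holds because the denominators are at least $\epsilon$. For $|y|\le1/\epsilon$ and $j\le2$, the map $u\mapsto\pi_T^{(j)}(y-\log u)$ has Lipschitz constant $T^{o(1)}$. By Lemma B.3(e) and (2.10), $\hat g^{(j)}-g_T^{(j)}=O_p(T^{-1/4+o(1)})$ uniformly on this range. This gives the second claim.

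The density $g$ is bounded, so $g'\in L^2(\mathbb R)$ and $g$ is Hölder continuous with exponent $1/2$. Thus $\|g_T-g\|_\infty\le C\epsilon^{3/2}\le\epsilon$ for large $T$. By the Cauchy–Schwarz inequality,
$$\psi_T^2g\le(g_T')^2/g_T\le(\psi^2g)*\pi_T.$$
Hence $\int\psi_T^2dG\le\int\psi^2dG$. Also $\psi_T\to\psi$ at the Lebesgue points of $g'$. Together these give convergence in $L^2(G)$. Finally, Lemma B.3(d) gives $E|\psi_T(y_1)-\psi_T(y_1^0)|^2\le T^{-1/4+o(1)}$. ∎

### C.3 The second estimator

With $\hat\psi$ held fixed, define
$$
S(\theta)=\sum_i\Big\{\hat q_\theta(y_i(\theta),Z_i)-\frac1n\sum_j\hat q_\theta(y_i(\theta),Z_j)\Big\}.
$$
Then $\sum_i\hat\ell_i=S(\tilde\theta_T)-\hat c\sum_i(\tilde v_i-1)$. Below, $b$ stands for $b_{\theta_T}$, and limits are evaluated at $\theta_0$.

*Step 1: the value at $\theta_T$.* For any $K$ we have the identity
$$\sum_i\{K(y_i,Z_i)-\bar K(y_i)\}=\mathcal M[K]-\mathcal M[\bar K].$$
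Apply it to $K=\hat\psi b+b'$. The functions $\bar b$ and $\bar b'$ are uniformly $O_p(1)$. By Lemmas B.3(d) and C.1, replacing $\hat\psi$ with $\psi_T$ therefore costs $o_p(T^{1/2})$. What remains is the sum, over $(\phi_T,K)=(\psi_T,b)$ and $(1,b')$, of
$$\mathcal M[\phi_TK^\circ]-\mathcal M[\phi_T\Delta],\qquad \Delta=\bar K-K^{\rm av}.$$

Write $\Delta(y)=\Delta(0)+\int\Delta'(t)\iota_t(y)\,dt$, with $\iota_t(y)=\mathbb I(0<t<y)-\mathbb I(y<t<0)$. Then
$$
|\mathcal M[\phi_T\Delta]|\le|\Delta(0)|\,|\mathcal M[\phi_T]|+\Big(\int|\Delta'|^2e^{\kappa|t|}dt\Big)^{1/2}\Big(\int\mathcal M[\phi_T\iota_t]^2e^{-\kappa|t|}dt\Big)^{1/2}.
$$
By (B.1), the two factors containing $\mathcal M$ are $O_p(T^{1/2})$. By Lemma B.3(a), $\Delta(0)\to_p0$ and $\Delta'(t)\to_p0$ for each $t$. By Lemma B.1 and (R2), $E|\Delta'(t)|^4\le Ce^{-4\kappa|t|}$. Dominated convergence then gives $E\int|\Delta'|^2e^{\kappa|t|}dt\to0$.

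Hence $\mathcal M[\phi_T\Delta]=o_p(T^{1/2})$. Lemma B.3(b) and (C.2) give
$$
S(\theta_T)=\sum_{i\le m}q^\circ(y_i^0,Z_i)+o_p(T^{1/2}). \tag{C.4}
$$

*Step 2: the derivative at $\theta_T$.* Let $C_{jk}(y)$ be the cross-covariance matrix of $\partial_y^jb_{\theta_0}(y,Z)$ and $\partial_y^kb_{\theta_0}(y,Z)$. Since $\partial_\theta y_i(\theta_T)=b(y_i,Z_i)$, we have $n^{-1}\partial_\theta S(\theta_T)=B_1+B_2+B_3$. With all functions evaluated at $(y_i,Z_i)$,
$$
\begin{aligned}
B_1&=n^{-1}\sum_i\big\{\hat\psi\,(\partial_\theta b-\overline{\partial_\theta b})+\partial_\theta b'-\overline{\partial_\theta b'}\big\},\\
B_2&=n^{-1}\sum_i\big\{\hat\psi\,(b'-\bar b')+b''-\bar b''\big\}b^\top,\\
B_3&=n^{-1}\sum_i\hat\psi'\,(b-\bar b)\,b^\top .
\end{aligned}
$$

In $B_1$ and $B_2$, replace $\hat\psi$ by $\psi_T$ using Lemma C.1, and replace each $\bar K$ by $K^{\rm av}$ using Lemma B.3(c). Lemma B.3(a) then gives $B_1\to_p0$ and
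$$B_2\to_p\int(\psi C_{10}+C_{20})\,dG=-\int C_{11}\,dG.$$
The equality is an integration by parts, based on $C_{10}'=C_{20}+C_{11}$.

For $B_3$, put $V_n=\overline{bb^\top}-\bar b\,\bar b^\top$. Apply the first bound of Lemma B.3(d) with $f=\hat\psi'$ and $f=\hat\psi'\bar b$, and the second with $f=\hat\psi'V_n$. This gives
$$
B_3=\int\hat\psi'V_n\,dG+o_p(1)=-\int\hat\psi\,(V_n'+\psi V_n)\,dG+o_p(1).
$$
The functions $V_n$ and $V_n'$ are uniformly $O_p(1)$. They converge in probability, uniformly on compact sets, to $C_{00}$ and $C_{10}+C_{01}$. Also $\hat\psi\to\psi$ in $L^2(G)$, in probability. Adding the three limits,
$$
n^{-1}\partial_\theta S(\theta_T)\to_p-\int\big\{\psi^2C_{00}+\psi(C_{10}+C_{01})+C_{11}\big\}\,dG=-Eq^\circ q^{\circ\top}. \tag{C.5}
$$

*Step 3: the expansion.* By Lemmas B.1 and C.1, the second derivative of $S$ is $O_p(T^{1+o(1)})$ uniformly on $\Theta$. As $\tilde\theta_T-\theta_T=O_p(T^{-1/2})$, the Taylor remainder of $S(\tilde\theta_T)$ is $o_p(T^{1/2})$. Lemma B.3(a), (b) and (e) give $\hat c\to_pc$ and
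$$\sum_i(\tilde v_i-1)=\sum_{i\le m}(e^{y_i^0}-1)+n\sigma^2c^\top(\tilde\theta_T-\theta_T)+o_p(T^{1/2}).$$
Together with (C.3)–(C.5),
$$
\sum_i\hat\ell_i=\sum_{i\le m}\ell(y_i^0,Z_i)-n\mathcal I(\tilde\theta_T-\theta_T)+o_p(T^{1/2}). \tag{C.6}
$$

*Step 4: the variance estimator.* Keep $\hat\psi$ and $\hat c$ fixed, and replace $\tilde\theta_T$ by $\theta_T$ in $\hat\ell_i$. This changes $\hat\ell_i$ by at most $O_p(T^{-1/2+o(1)})\|Z_i\|^p(1+v_i)$, where the first factor is free of $i$. By Lemmas C.1 and B.3(c),
$$n^{-1}\sum_i\big|\hat\ell_i-\{\psi_Tb^\circ+(b')^\circ\}(y_i,Z_i)+c(v_i-1)\big|^2\to_p0.$$
Lemma B.3(a) now gives $n^{-1}\sum_i\hat\ell_i\hat\ell_i^\top\to_p\mathcal I$. Inserting this and (C.6) in (2.9),
$$\hat\theta_T-\theta_T=(n\mathcal I)^{-1}\sum_{i\le m}\ell(y_i^0,Z_i)+o_p(T^{-1/2}).$$
Lemma B.3(b) completes the proof of Theorem 3. ∎

### C.4 Proof of Theorem 5

Apply Lemma B.3(e) to the original sample, with $\check\theta=\theta_T^*$. Division by $\bar v_T$ moves $\check F$ by $|\bar v_T-1|\le W_1(\check F,F)$ in the distance $W_1$. Hence $W_1(F_T^*,F)=O_p(T^{-1/2}\log T)$, and the second moment of $F_T^*$ converges in probability to that of $F$.

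Every sequence $T\to\infty$ therefore has a subsequence along which, almost surely:

- $(\theta_T^*,F_T^*)$ satisfies (2.10);
- $n_T/T\to\nu$;
- the empirical law of the observed histories converges weakly to the law of $Z$.

In addition, the averages of $\|Z_i\|^p$ are a.s. bounded. This follows from Lemma A.2 and the ergodic theorem for $D_i^p$, once the residuals are extended to negative indices.

Condition on such a sample. Algorithm 1 produces a regular array by Lemma B.2. Algorithm 2 produces a regular array with non-random $n$ and $Z_i$, where we put $Z_i=Z_1$ for $i>n_T$. By Sections C.1–C.3, the bootstrap estimators have the same non-degenerate Gaussian limits as the original ones. Pólya's theorem makes the convergence of the distribution functions uniform. As the initial sequence was arbitrary, the convergence holds in probability. ∎

## D. Proofs for the efficiency bound

### D.1 Proof of Theorem 4

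The sequences (2.11) satisfy (2.10), so $\hat\theta_T$ is regular by Theorem 3. The data are a function of $w_1,\dots,w_\tau$, where $\tau=n_T+1$ is a stopping time. It suffices to prove the bound for this larger experiment.

*Differentiability.* With $Y_\theta$ as in Lemma B.1, define
$$\mathcal T_{\theta,z}f=f(Y_\theta(\cdot,z))\,(\partial_sY_\theta(\cdot,z))^{1/2}.$$
This is an isometry of $L^2(\mathbb R)$. It is strongly continuous in $(\theta,z)\in\Theta\times\mathcal Z_r$, first for continuous compactly supported $f$ and then by density. For smooth compactly supported $f$,
$$\partial_\theta\mathcal T_{\theta,z}f=\mathcal T_{\theta,z}\big(f'b_\theta+\tfrac12fb_\theta'\big).$$
By Lemma B.1 and density, the integrated form of this identity extends to all $f$ with $f,f'\in L^2$. In particular it holds for $f=g^{1/2}$.

Under (2.11), the conditional density $p_T$ of $\log w_i$ given $Z_i=z$ satisfies $p_T^{1/2}=\mathcal T_{\theta_T,z}\{g(1+T^{-1/2}\phi)\}^{1/2}$. Let $p_0$ be the density under $(\theta_0,F)$, and put $\dot\ell=h^\top q+\phi$. It follows that
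$$
r_T(z)=\int\Big\{T^{1/2}(p_T^{1/2}-p_0^{1/2})-\tfrac12\dot\ell(Y_{\theta_0},z)\,p_0^{1/2}\Big\}^2ds
$$
is at most $C\|z\|^p$ and tends to zero uniformly on each $\mathcal Z_r$.

*Local asymptotic normality.* Work under $(\theta_0,F)$. Let $\delta_i=(p_T/p_0)^{1/2}-1$, evaluated at the $i$th observation, and $\dot\ell_i=\dot\ell(y_i,Z_i)$. By (R2),
$$\sum_{i\le2m}E\big(\delta_i-\tfrac12T^{-1/2}\dot\ell_i\big)^2=T^{-1}\sum_{i\le2m}Er_T(Z_i)\to0.$$
Hence $\max_{i\le\tau}|\delta_i|\to_p0$. By Lemma B.3(a), both $\sum_{i\le\tau}\delta_i^2$ and $\sum_{i\le\tau}E(\delta_i^2\mid Z_i)$ converge in probability to $\nu E\dot\ell^2/4$. Since the densities are positive, $E(\delta_i\mid Z_i)=-\frac12E(\delta_i^2\mid Z_i)$. Doob's inequality and a Taylor expansion give the log-likelihood ratio
$$
2\sum_{i\le\tau}\log(1+\delta_i)=T^{-1/2}\sum_{i\le\tau}\dot\ell_i-\tfrac\nu2E\dot\ell^2+o_p(1).
$$
By Lemma B.3(b), the leading terms are jointly asymptotically normal, with covariances given by the inner product $\langle f_1,f_2\rangle=\nu Ef_1f_2$.

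*Projection.* By (C.2), $q-\ell$ is a function of $y$ alone and is orthogonal to $1$ and $e^y$. Its components are therefore $L^2$ limits of admissible functions $\phi$. So the components of $\ell$ lie in the closure of the linear space of scores $\dot\ell$. Also $E\ell\phi=0$ for every admissible $\phi$, whence $E\ell q^\top=\mathcal I$. Thus $\ell_*=(\nu\mathcal I)^{-1}\ell$ satisfies $\langle\ell_*,h^\top q+\phi\rangle=h$.

We now use the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). It concerns locally asymptotically normal experiments indexed by a linear space of scores, in which the local parameter is the inner product with an element $\ell_*$ of the closure of that space. It states that every regular limit law has $\mathcal N(0,\langle\ell_*,\ell_*^\top\rangle)$ as a convolution factor. Here $\langle\ell_*,\ell_*^\top\rangle=(\nu\mathcal I)^{-1}$. ∎

### D.2 Proof of Proposition 1

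Put $u=e^y$, and let $\xi(u,z)$ be $\partial_\theta\log\lambda_{\theta_0}$ at $x=\Lambda_{\theta_0}^{-1}(u;z)$. Then $ub=\int_0^u\xi$, $b+b'=\xi$ and $\psi=1-u$. Hence $q=\mathcal R\xi$, where $\mathcal Rf(u)=f(u)-\int_0^uf$.

For unit exponential $v$ and bounded $f$, integration by parts gives $E(\mathcal Rf(v))^2=Ef(v)^2$ (see also Efron and Johnstone, 1990). Further, $c=E\bar\xi(v)$, so that $q-\ell=\mathcal R(\bar\xi-c)$. This function is orthogonal to $\ell$, which proves the formula.

The $\mu$-component of $\bar\xi(u)$ is the expectation of $1/\lambda$, and it is strictly increasing in $u$. So the variance is non-zero.

By Le Cam's third lemma, under (2.11) with $h=0$ the limit law of the estimator is shifted by $\mathcal I_P^{-1}E[(q-\ell)\phi]$. The components of $q-\ell$ are limits of admissible functions and are not all zero. Hence the shift is non-zero for some $\phi$. ∎

## References

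Berman, M. (1981). Inhomogeneous and modulated gamma processes. *Biometrika* 68, 143–152.

Bickel, P.J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Bickel, P.J. and D.A. Freedman (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* 9, 1196–1217.

Bierens, H.J. (1982). Consistent model specification tests. *Journal of Econometrics* 20, 105–134.

Brémaud, P. and L. Massoulié (1996). Stability of nonlinear Hawkes processes. *Annals of Probability* 24, 1563–1588.

Cavaliere, G., Y. Lu, A. Rahbek and J. Stærk-Østergaard (2021). Bootstrap inference for Hawkes and general point processes. arXiv:2104.03122.

Crandall, M.G. and L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society* 78, 385–390.

Davis, L. and C. Kresin (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.

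Domínguez, M.A. and I.N. Lobato (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72, 1601–1615.

Drost, F.C., C.A.J. Klaassen and B.J.M. Werker (1997). Adaptive estimation in time-series models. *Annals of Statistics* 25, 786–817.

Drost, F.C. and B.J.M. Werker (2004). Semiparametric duration models. *Journal of Business & Economic Statistics* 22, 40–50.

Duverger, M. and J. Rousseau (2026). The Bernstein–von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

Efron, B. and I.M. Johnstone (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics* 18, 38–62.

Engle, R.F. and J.R. Russell (1998). Autoregressive conditional duration: a new model for irregularly spaced transaction data. *Econometrica* 66, 1127–1162.

Hall, P. and C.C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

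Hawkes, A.G. and D. Oakes (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability* 11, 493–503.

Lee, K. (2024). Self and mutually exciting point process embedding flexible residuals and intensity with discretely Markovian dynamics. arXiv:2401.13890.

Lee, K. (2026). Forecasting duration in high-frequency financial data using a self-exciting flexible residual point process. arXiv:2604.00346.

Lindqvist, B.H., G. Elvebakk and K. Heggland (2003). The trend-renewal process for statistical analysis of repairable systems. *Technometrics* 45, 31–44.

Loynes, R.M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58, 497–520.

Ogata, Y. (1978). The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Annals of the Institute of Statistical Mathematics* 30, 243–261.

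Pillow, J.W. (2009). Time-rescaling methods for the estimation and assessment of non-Poisson neural encoding models. *Advances in Neural Information Processing Systems* 22.

Robert, P. and G. Vignoud (2022). A Palm space approach to non-linear Hawkes processes. arXiv:2212.11660.

Robins, J. and A.A. Tsiatis (1992). Semiparametric estimation of an accelerated failure time model with time-dependent covariates. *Biometrika* 79, 311–319.

van der Vaart, A.W. and J.A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
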